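# Sharp Lower Bounds for Payoff-Based Primal-Dual Learning of Generalized Nash Equilibria with a Common Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tatarenko and Kamgarpour proposed a payoff-based primal-dual algorithm for strongly monotone games with linear coupling constraints. They state mean-square rates close to $t^{-1/4}$ for one-point feedback and $t^{-1/2}$ for two-point feedback. We construct one quadratic two-player game in which the algorithm cannot beat these exponents. The lower bound holds for every initial state and every sufficiently late iterate, and it survives averaging. It covers all deterministic parameter sequences with non-summable steps, polynomially vanishing noise level, and shrinkage exceeding the sampling radius by a logarithmic factor. We prove matching upper bounds for the time-averaged error. The obstruction is the common step size: with a separate dual step, this error attains every exponent below $1/3$ and $1$, respectively.

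**Key words:** Multi-agent systems, generalized Nash equilibria, zeroth-order learning, lower bounds.

## 1 Introduction

In a generalized Nash equilibrium problem, the players interact through their costs and through shared constraints. In the payoff-based setting they see only the values of these functions at the joint actions they play. We ask how fast primal-dual gradient play can approach the variational generalized Nash equilibrium (v-GNE) under such feedback. All rates refer to the expected squared distance.

For strongly monotone games without coupling constraints, the one-point rate $t^{-1/3}$ of [1] has been improved to $t^{-1/2}$ [3, 10], and two-point feedback gives $t^{-1}$ [10]. For linear coupling constraints, Tatarenko and Kamgarpour add a regularized dual player who uses the same step size as the others. They state the two-point rate $t^{-4/7}$ without local constraints [11]. With compact convex local sets they state the rates $t^{-1/4+\delta}$ and $t^{-1/2+\delta}$ [12]. They attribute part of the loss to a loose estimate of the regularization error, and they ask for lower bounds. Faster rates have since been obtained with exact gradients [13].

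The lower bounds we know of do not explain the exponents $1/4$ and $1/2$. Noisy function values limit strongly convex optimization to $t^{-1/2}$ [9]. The bound of [8] for stochastic gradient descent with general step sizes has order $t^{-1}$. The algorithm-specific bounds of [4] concern bilinear games with exact gradients. The example closest to ours is in [14], where a curved feasible set prevents linear convergence of optimistic gradient descent-ascent. We also use a non-polyhedral set to slow the dynamics. The main new step is to show that larger steps cannot make up for this, because the noise they create pushes the dual variable away from its equilibrium value.

Our contributions concern the algorithm of [12] with *admissible* parameters (Definition 1). These need not be power laws or monotone, and they include every choice allowed in [12, Theorem 1].

- We give one game in which the error is at least $t^{-1/4-o(1)}$ under one-point feedback and $t^{-1/2-o(1)}$ under two-point feedback. The error is a bias, so averaging does not remove it (Theorem 1).
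- We show that no factor tending to zero, however slowly, can be gained over $t^{-1/4}$ and $t^{-1/2}$ in all games of the class (Theorem 2). The exponent in the regularization estimate of [12] cannot be raised either (Lemma 2).
- We match both exponents for the time-averaged error, and show that a separate dual step size exceeds them (Theorem 3).

Thus the lower bounds are limits of this algorithm, not of all payoff-based methods.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Proj}_X$ for the projection onto $X$, and $[\cdot]_+$ for the positive part. Superscripts on $a,\mu,\xi,\zeta,m,A,J,U$ index players. The letter $C$ denotes a positive constant that may change from line to line. Outside the proof of Theorem 3, it is absolute.

## 2 Game Settings

Player $i\in\{1,\dots,N\}$ has an action set $A^i$ and a cost $J^i:\mathbb R^D\to\mathbb R$. The joint action $a\in A=\prod_iA^i$ is subject to the shared constraint $g(a)=Ka-l\le0$. The pseudo-gradient is $M=(\nabla_{a^i}J^i)_i$.

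**Assumption 1.** Each $A^i$ is compact and convex and contains the origin in its interior. Each $J^i$ is continuously differentiable. The mapping $M$ is Lipschitz continuous and $\nu$-strongly monotone on $\mathbb R^D$.

**Assumption 2.** There are $a^*\in A$ and $\lambda^*\ge0$ such that $g(a^*)\le0$, $\langle\lambda^*,g(a^*)\rangle=0$, and
$$\langle M(a^*)+K^\top\lambda^*,a-a^*\rangle\ge0\quad\text{for all }a\in A.$$

The point $a^*$ is then the unique v-GNE. Assumption 2 follows from Assumption 1 and Slater's condition.

### 2.1 A family of two-player games

Let $0<\alpha\le1/16$. Its value, an absolute constant, is fixed in (9). Let $k_0$ be the least integer with $2^{-k_0}\le\alpha/16$. Take a nonincreasing sequence $\eta=(\eta_k)_{k\ge0}$ with $0<\eta_k\le2^{-k^2}$. Define the closed convex cone
$$\mathcal C=\{(x,y,z):\ 0\le z\le x,\quad |y|\le\alpha(2^kz+\eta_kx)\ \text{ for all }k\ge0\},\tag{1}$$
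and let $Q=\{v\in\mathcal C:\|v\|\le2\}$ and $d=(1,0,1/2)$.

The game $\Gamma_\eta$ has action sets $A^1=Q-d$ and $A^2=[-8,8]$. We describe a joint action by the coordinates
$$v=(x,y,z)=a^1+d\in Q,\qquad s=8-a^2\in[0,16].$$
The costs and the single coupling constraint are
$$J^1=\tfrac12\|v\|^2+z-y-xs,\qquad J^2=\tfrac12(s+1)^2,\qquad g=y-s.\tag{2}$$
We write $\Gamma_*$ for the game with $\eta_k=2^{-k^2}$.

### 2.2 Properties of the games

**Lemma 1.** *In every game $\Gamma_\eta$ the following hold.*

1. *On $Q$ we have $|y|\le2\alpha x\le1/4$ and $\|v\|\le\frac32x$. On $A^1$ we have $\|a^1\|\le3$.*
2. *The vector $r_n=(1,\alpha\eta_n,2^{-n}\eta_n)$ lies in $\mathcal C$ for every $n\ge0$, and $\|r_n\|\le3/2$.*
3. *Assumptions 1 and 2 and Slater's condition hold. The v-GNE is $v=0$, $s=0$, with $\lambda^*=1$.*

The proof is in Appendix A.

The analysis in [12] passes through the variational inequality with mapping $(M(a)+K^\top\lambda,\,-g(a)+\varepsilon\lambda)$ on $\{a\in A,\lambda\ge0\}$. Let $a_\varepsilon$ be the primal part of its unique solution. Lemma 4 of [12] gives $\|a_\varepsilon-a^*\|^2=O(\varepsilon)$. This power of $\varepsilon$ is the best possible.

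**Lemma 2.** *In $\Gamma_*$, for every $\delta>0$ and all sufficiently small $\varepsilon>0$, we have $\|a_\varepsilon-a^*\|^2\ge\varepsilon^{1+\delta}$.*

The proof is in Appendix B. This lemma alone does not limit the algorithm, since the regularization may be switched off. The results below also cover that case.

## 3 Payoff-based Learning Algorithm

### 3.1 Algorithm iterates

We recall the algorithm of [12]. Let $c\in\{1,2\}$ be the number of queries per round, and put $U^i(a,\lambda)=J^i(a)+\langle\lambda,g(a)\rangle$. With independent standard Gaussian vectors $\zeta(t)$, the players form
$$\hat\mu(t)=\mathrm{Proj}_{(1-\rho_t)A}\,\mu(t),\qquad \xi(t)=\hat\mu(t)+\sigma_t\zeta(t),\qquad a(t)=\mathrm{Proj}_A\,\xi(t).$$
They compute the gradient estimates
$$m^i(t)=\Big(U^i(a(t),\lambda(t))-\mathbb 1_{c=2}\,U^i(\hat\mu(t),\lambda(t))\Big)\frac{\zeta^i(t)}{\sigma_t}.$$
Starting from a deterministic state with $\lambda(0)\ge0$, they update
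$$\begin{aligned}\mu(t+1)&=\mathrm{Proj}_A[\mu(t)-\gamma_tm(t)],\\ \lambda(t+1)&=\big[\lambda(t)+\beta_t\big(g(a(t))-\varepsilon_t\lambda(t)\big)\big]_+ .\end{aligned}\tag{3}$$
**As in [12], we take $\beta_t=\gamma_t$**, except in part 2 of Theorem 3.

Define the noise level $\theta_t$ and the exponent $p$ by
$$\theta_t=\gamma_t/\sigma_t^2,\ \ p=4\quad(c=1),\qquad\qquad \theta_t=\gamma_t,\ \ p=2\quad(c=2).$$

**Definition 1.** Deterministic sequences $\gamma_t,\sigma_t>0$ and $\rho_t,\varepsilon_t\ge0$ are *admissible* if $\sum_t\gamma_t=\infty$ and, for some $\delta_0>0$ and all large $t$,
$$\theta_t\le t^{-\delta_0},\qquad \sigma_t\log t\le\rho_t\le1.$$

No further condition is placed on $\varepsilon_t$. The power laws of [12, Theorem 1] are admissible: in the notation used there, they satisfy $0<g_c<1$, $s_c>r_c>0$ and $g_1>2s_1$. Admissibility implies $\gamma_t\le\theta_t$ for large $t$.

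### 3.2 Reduction to bounded samples

From here through Section 4.1, the game is $\Gamma_\eta$ and the parameters are admissible. Let $(v,s)$ and $(\hat v,\hat s)$ be the coordinates of $\mu(t)$ and $\hat\mu(t)$. Let $u=1-\lambda(t)$ be the *dual deficit*. We omit $t$ when possible and mark values at time $t+1$ by a superscript $+$.

**Lemma 3.** *For every initial state and all sufficiently large $t_0$, the event*
$$G=\{\lambda(t_0)=0\}\cap\{\|\zeta(t)\|^2\le4\log t\ \text{ for all }t\ge t_0\}$$
*has positive probability.*

*Proof.* With positive probability, $\xi^2(t)\le-8$ for all $t<t_0$. In each such round $g(a(t))\le-15$, so $\lambda^+\le[\lambda-15\gamma]_+$. Since $\sum_t\gamma_t=\infty$, this forces $\lambda(t_0)=0$ for large $t_0$.

The second event is independent of the first. It has positive probability because the numbers $\mathrm P(\|\zeta(t)\|^2>4\log t)=t^{-2}(1+2\log t)$ are summable and less than one. ∎

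Write $\mathrm P'$ and $\mathrm E'$ for probability and expectation given $G$. Write $\mathrm E'_t$ when we also condition on $\zeta(0),\dots,\zeta(t-1)$. Under $\mathrm P'$, the vectors $\zeta(t)$, $t\ge t_0$, are independent of each other and of the earlier samples. They are rotation invariant, with covariance $b_tI$, where $b_t\le1$ and $b_t\to1$.

We take $t_0$ large enough for the finitely many "large $t$" requirements below. In particular, $b_t\ge1/2$ for $t\ge t_0$.

### 3.3 Properties of the gradient estimators

Let $\Delta=\gamma m^2$ be the scaled estimate of player 2. In our coordinates, (3) reads
$$v^+=\mathrm{Proj}_Q(v-\gamma m^1),\qquad s^+=\mathrm{Proj}_{[0,16]}(s+\Delta).$$

**Lemma 4.** *Under $\mathrm P'$, for $t\ge t_0$,*
$$\|\hat v-v\|\le3\rho,\qquad \hat s\ge\max\{8\rho,\ s/2\},\tag{4}$$
$$u^+\ge\min\{1,\ u+\gamma(\hat s/2-y)\}\ge u-\gamma|y|,\tag{5}$$
$$\mathrm E'_tm^1=b_t\big(\hat v+(-\hat s,-u,1)\big),\qquad \mathrm E'_t\Delta=-\gamma b_t(\hat s+u).\tag{6}$$
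*Moreover, there are constants $C$ and $C_1\ge1$, independent of $\alpha$, $\eta$ and the parameters, such that*
$$\gamma\|m\|\le C\sqrt{\gamma\theta}\,\log t,\qquad \gamma^2\,\mathrm E'_t\|m\|^2\le C_1\gamma\theta\qquad\text{if }\lambda\le2,\tag{7}$$
$$\mathrm E'_t\big([\Delta]_+^2\big)\ge\gamma\theta/C_1\qquad\text{if }1/2\le\lambda\le1.\tag{8}$$

*Proof.* Comparing $\hat\mu^1$ with $(1-\rho)\mu^1$ gives the first part of (4). The second holds because $\hat s$ is the projection of $s$ onto $[8\rho,16-8\rho]$.

We have $\sigma\|\zeta\|\le2\rho/\sqrt{\log t}$. For large $t$ it follows that $\sigma\zeta\in\rho A$, so $\xi\in A$ and $a=\xi$. Write $\zeta=(\zeta_1,\dots,\zeta_4)$. Then
$$g(a)=\hat y-\hat s+\sigma(\zeta_2+\zeta_4)\le y+4\rho-\hat s\le y-\hat s/2.$$
Together with $\lambda^+\le[\lambda+\gamma g(a)]_+$ and $u\le1$, this gives (5).

As functions of the joint action,
$$\nabla_{a^1}U^1=v+(-s,-u,1),\qquad U^2=\tfrac12+\tfrac12s^2+us+\lambda y.$$
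Each $U^i$ is quadratic and the odd moments of $\zeta$ vanish, which gives (6).

For $\lambda\le2$, each $U^i$ and its gradient are bounded on $A$ by an absolute constant. Hence $\gamma\|m\|\le C\sqrt{\gamma\theta}\,(1+\|\zeta\|^2)$ for both values of $c$. This gives (7).

For (8), consider the event $\{\zeta_2\ge2,\ 1/68\le\zeta_4\le1/34,\ \|\zeta\|\le3\}$. Its probability is at least an absolute positive constant. If $c=1$, then $U^2(a,\lambda)\ge1/4$, so $\Delta\ge\gamma/(272\sigma)$ on this event. If $c=2$, then $\hat s+u\le17$ gives, on this event,
$$\Delta=\gamma\big(\lambda\zeta_2-(\hat s+u)\zeta_4+\tfrac\sigma2\zeta_4^2\big)\zeta_4\ge\gamma/136.$$
In both cases $\Delta\ge\sqrt{\gamma\theta}/272$. ∎

Since $C_1$ does not depend on $\alpha$, we may now fix
$$\kappa=\frac1{64C_1^2},\qquad \alpha=\frac{\kappa}{64}.\tag{9}$$

### 3.4 A potential for the dual variable

We first describe the mechanism informally. When $u$ has order $2^{-k}$, player 1 violates the constraint by at most about $\eta_k^2$. Noise and shrinkage keep player 2 away from the boundary, which creates slack of order at least $\theta+\sigma$. The deficit can therefore decrease only if $\theta,\sigma\lesssim\eta_k^2$. For $c=1$ this forces $\gamma\lesssim\eta_k^6$, so a round gains at most about $\eta_k^8$. For $c=2$ it gains at most about $\eta_k^4$.

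To prove this, we add two corrections to $u$, in the manner of perturbed Lyapunov functions [7]. Define
$$k(t)=\min\{k\ge0:\ t\le4^{-k}\eta_k^{-2p}\},\qquad \ell_t=2^{-k(t)}.\tag{10}$$
The sequence $k(t)$ is nondecreasing, tends to infinity, and is at most $\sqrt{\log_2t}+1$. Thus $\ell_t\to0$ and $\ell_t=t^{-o(1)}$.

For $\ell>0$ put
$$h(s)=\frac1{32}\int_0^s\big[1-|w/\ell-1|\big]_+dw,\qquad R=\sqrt{\ell^2+\|v\|^2},\qquad \Phi_\ell=u+h(s)-\kappa R.$$
The function $h$ equals $[s]_+^2/(64\ell)$ for $s\le\ell$ and $\ell/32$ for $s\ge2\ell$. Its derivative is $1/(32\ell)$-Lipschitz, and $0\le h'(s)\le\frac1{32}\min\{1,s/\ell\}$ for $s\ge0$.

**Lemma 5.** *Let $t\ge t_0$, $k=k(t)$ and $\ell=\ell_t$. Suppose that*
$$\ell\le\Phi_\ell(t)\le\tfrac32\ell.\tag{11}$$
*Then there is a variable $Z_t$, determined by the samples up to round $t$, such that $\Phi_\ell(t+1)\ge\Phi_\ell(t)+Z_t$ and*
$$\mathrm E'_te^{-\Lambda Z_t}\le\exp(C_2\Lambda\eta_k^{2p})\qquad\text{for }0<\Lambda\le t^{\delta_0/2}.$$
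*Here $C_2$ is an absolute constant.*

*Proof.* Put $F=\|v\|^2/R$ and $H=\hat s+F+\theta$. For large $t$ we have $\ell\le R\le\min\{3,\ell+F\}$. By (11), $0<u\le\frac32\ell+\kappa R$. Hence
$$0<u\le\min\{1/2,\ 2R,\ 2\ell+\kappa F\}.\tag{12}$$
In particular, (7) and (8) apply.

For large $t$, the minimum in (5) is its second entry. Also $h(s^+)=h(s+\Delta)$, because $h$ is constant on $(-\infty,0]$ and on $[16,\infty)$. Finally, $\|v^+\|\le\|v-\gamma m^1\|$ and the square root is concave. So we may take $Z_t=Z'+Z''$, where
$$Z'=\gamma(\hat s/2-y)+h'(s)\Delta+\frac{\kappa\gamma}{R}\langle m^1,v\rangle,$$
$$Z''=h(s+\Delta)-h(s)-h'(s)\Delta-\frac{\kappa\gamma^2}{2R}\|m^1\|^2.$$

*The mean of $Z'$.* By (4), (6) and (12),
$$h'(s)\,\mathrm E'_t\Delta\ge-\frac\gamma{32}(\hat s+2s+\kappa F)\ge-\frac\gamma{32}(5\hat s+\kappa F),$$
$$\mathrm E'_t\langle m^1,v\rangle=b_t\big(\langle\hat v,v\rangle-\hat sx-uy+z\big)\ge\tfrac12(\|v\|^2+z)-2R\hat s-2R|y|.$$
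Since $\kappa\le1/64$, it follows that
$$\frac{\mathrm E'_tZ'}{\gamma}\ge\frac{\hat s}4+\frac{15\kappa}{32}F+\frac{\kappa z}{2R}-2|y|.$$
If $\|v\|\ge\ell$, then $F\ge\|v\|/2$, and Lemma 1 gives $2|y|\le8\alpha F$. If $\|v\|<\ell$, then $R\le2\ell$, and the $k$th inequality in (1) gives
$$2|y|\le\frac{2\alpha z}{\ell}+2\alpha\eta_k\|v\|\le\frac{4\alpha z}{R}+\alpha F+\alpha R\eta_k^2.$$
As $\alpha=\kappa/64$, both cases yield
$$\mathrm E'_tZ'\ge\gamma\big(\hat s/4+\kappa F/4-\eta_k^2\big).\tag{13}$$

*The mean of $Z''$.* By (7), $|\Delta|\le\ell/2$ for large $t$. Suppose first that $s\le\ell/2$. We use the inequality $[s+\Delta]_+^2\ge s^2+2s\Delta+[\Delta]_+^2$, valid for $s\ge0$. With (7)–(9), it gives
$$\mathrm E'_tZ''\ge\frac{\gamma\theta}{\ell}\Big(\frac1{64C_1}-\frac{\kappa C_1}2\Big)\ge\frac{\gamma\theta}{128C_1}.$$
Suppose now that $s>\ell/2$. Then $\hat s\ge\ell/4$. Since $\theta_t/\ell_t^2\to0$, for large $t$,
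$$\mathrm E'_tZ''\ge-C_1\gamma\theta/\ell\ge\gamma(\theta-\hat s/8).$$
Combining either case with (13), we find an absolute constant $C_3$ such that
$$\mathrm E'_tZ_t\ge\gamma(2H/C_3-\eta_k^2).\tag{14}$$

*The exponential moment.* Each of $s$, $\hat s$, $\|v\|$ and $\sqrt{\gamma\theta}$ is at most $C\sqrt H$. Also $\gamma\le\sqrt{\gamma\theta}\le\theta$ and $H\le C$. Applying (7) to each term of $Z_t$ gives
$$|Z_t|\le C\ell^{-1}\sqrt{\gamma\theta H}\,\log^2t.$$
Recall that $\theta\le t^{-\delta_0}$ and $\ell=t^{-o(1)}$. For large $t$ we therefore have $\Lambda|Z_t|\le1$ and $\Lambda Z_t^2\le\gamma H/C_3$. The inequality $e^{-w}\le1-w+w^2$ for $|w|\le1$, together with (14), gives
$$\mathrm E'_te^{-\Lambda Z_t}\le1+\Lambda\gamma(\eta_k^2-H/C_3).$$

If $H\ge C_3\eta_k^2$, the right side is at most $1$. Otherwise $\theta,\sigma\le H<C_3\eta_k^2$, since $\hat s\ge8\rho\ge\sigma$. Because $\gamma=\theta\sigma^2$ for $c=1$ and $\gamma=\theta$ for $c=2$, we then have $\gamma\le(C_3\eta_k^2)^{p-1}$. In all cases the right side is at most $1+C_2\Lambda\eta_k^{2p}$. ∎

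## 4 Convergence Rate of the Algorithm

**Theorem 1.** *Run algorithm (3) in $\Gamma_*$ with $\beta_t=\gamma_t$, admissible parameters, and any initial state. For every $\delta>0$ there is $t_*$ such that, for all $T\ge t_*$,*
$$\mathrm E\|\mu(T)-a^*\|^2\ \ge\ \|\mathrm E\mu(T)-a^*\|^2\ \ge\ \begin{cases}T^{-1/4-\delta},&c=1,\\ T^{-1/2-\delta},&c=2.\end{cases}$$
*The same holds with $\mu(T)$ replaced by any convex combination of $\mu(t_*),\dots,\mu(T)$ with deterministic weights. The time $t_*$ may depend on the parameters and the initial state.*

*Proof.* We first keep the deficit above $\ell_t/2$, using exponential drift estimates in the style of [5]. We then show that a deficit pushes player 1 along a ray of $\mathcal C$, and that this push produces a bias. Steps 1–3 apply to every $\Gamma_\eta$. Step 4 specializes to $\Gamma_*$.

**Step 1. Persistence of the dual deficit.** Let $\tau=\inf\{t\ge t_0:\Phi_{\ell_t}(t)<\ell_t\}$. For $t_0\le t<\tau$ we have $u(t)\ge\frac{31}{32}\ell_t$. For these $t$ and every $\ell>0$, (5) and (7) give
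$$\Phi_\ell(t+1)\ge\Phi_\ell(t)-\gamma_t-2\gamma_t\|m(t)\|\ge\Phi_\ell(t)-\ell_{t+1}/8.\tag{15}$$

Suppose that $\tau<\infty$. Put $\ell=\ell_\tau$, and let $i$ be the first time $t\ge t_0$ with $\ell_t=\ell$. We claim that $\Phi_\ell(i)>\frac32\ell$.

If $i=t_0$, then $u(i)=1$ and $\Phi_\ell(i)\ge1-3\kappa$, which suffices. Otherwise $\ell'=\ell_{i-1}\ge2\ell$, and
$$\Phi_\ell(i-1)\ge\Phi_{\ell'}(i-1)-\ell'/32\ge\tfrac{31}{16}\ell.$$
The claim then follows from (15).

Let $j-1$ be the last time in $[i,\tau)$ at which $\Phi_\ell>\frac32\ell$. By (15), $\Phi_\ell(j)\ge\frac{11}8\ell$. Hence $j<\tau$, $k(j)=k(\tau)$, condition (11) holds throughout $[j,\tau)$, and
$$\sum_{t=j}^{\tau-1}Z_t\le-\tfrac38\ell_j.\tag{16}$$

Now fix a deterministic $j\ge t_0$, and put $k=k(j)$ and $\Lambda=j^{\delta_0/2}$. For $t\ge j$, let $\tilde Z_t=Z_t$ if $k(t)=k$ and (11) holds, and let $\tilde Z_t=0$ otherwise. By Lemma 5,
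$$X_n=\exp\Big(-\Lambda\sum_{t=j}^{n-1}\big(\tilde Z_t+C_2\eta_k^{2p}\big)\Big),\qquad n\ge j,$$
is a nonnegative $\mathrm P'$-supermartingale with $X_j=1$.

Suppose that this $j$ is the time constructed above. Then $\tau\eta_k^{2p}\le\ell_j^2$ by (10), and (16) gives
$$X_\tau\ge\exp\big(\Lambda(\tfrac38\ell_j-C_2\ell_j^2)\big)\ge\exp(\Lambda\ell_j/4).$$
The maximal inequality for nonnegative supermartingales and a union bound give
$$\mathrm P'(\tau<\infty)\le\sum_{j\ge t_0}\exp(-j^{\delta_0/2}\ell_j/4)\le\tfrac12$$
for large $t_0$. Therefore
$$\mathrm P'\big(u(t)\ge\ell_t/2\ \text{ for all }t\ge t_0\big)\ge\tfrac12.\tag{17}$$

**Step 2. Drift of player 1.** Fix a large $T$. Put $k=k(T)$, $\ell=\ell_T$, $n=k+k_0$, and
$$\psi(v)=\langle r_n,v\rangle-[\|v\|-1]_+^2.$$
On $Q$ we have $\langle r_n,v\rangle\ge(1-2\alpha^2)x\ge\frac58\|v\|$ and $[\|v\|-1]_+^2\le\|v\|/2$. With Lemma 1, this gives
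$$|y|\le\|v\|/8\le\psi(v)\le3x\qquad\text{on }Q.\tag{18}$$

Projection onto $Q$ does not decrease $\psi$. To see this, let $v'=\mathrm{Proj}_Qw$. A small step from $v'$ in the direction $\nabla\psi(v')$ gives a nonnegative combination of $v'$ and $r_n$, so it stays in $\mathcal C$. It also stays in the ball, because $\langle\nabla\psi(v'),v'\rangle\le3-4<0$ when $\|v'\|=2$. Hence $\langle\nabla\psi(v'),w-v'\rangle\le0$, and concavity gives $\psi(w)\le\psi(v')$.

It thus suffices to estimate $\psi(v-\gamma m^1)$. Let $t\ge t_0$ and $\lambda\le2$. By (4),
$$\langle r_n,\hat v\rangle-\hat s\le\tfrac32(\|v\|+3\rho)-8\rho\le\tfrac32\|v\|.$$
Since $2^{-n}\le\alpha\ell/16$, (6) gives
$$-\mathrm E'_t\langle r_n,m^1\rangle\ge-\tfrac32\|v\|+b_t\alpha\eta_n(u-\ell/16).$$

Consider next the term $[\|v\|-1]_+^2$, whose gradient is 2-Lipschitz. If $\|v\|\le1/2$, it vanishes at both $v$ and $v-\gamma m^1$, by (7). Otherwise, (6) and (7) bound its expected increase by $C\gamma\le2C\gamma\|v\|$. Using (18), we obtain an absolute constant $C_4$ such that
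$$\mathrm E'_t\psi(v^+)\ge(1-C_4\gamma)\psi(v)+\gamma b_t\alpha\eta_n(u-\ell/16).\tag{19}$$
We may assume that $C_4\gamma_t\le1/2$ and $\gamma_t\le1$ for $t\ge t_0$.

**Step 3. Bias of the iterates.** Let $t_1<T$ be the largest index with $\sum_{t=t_1}^{T-1}\gamma_t\ge1$. For large $T$ we have $t_1\ge t_0$, and this sum is at most $2$.

Let $B=\{u(t_1)\ge\ell/2\}$. By (17), $\mathrm P'(B)\ge1/2$. On $B$, (5) gives $\lambda(t)\le2$ throughout $[t_1,T]$. Define
$$\bar\psi_t=\mathrm E'[\mathbb 1_B\,\psi(v(t))]\ge0,\qquad \bar u_t=\mathrm E'[\mathbb 1_B\,u(t)]\ge-1.$$
Then $\bar u_{t_1}\ge\ell/4$. For $t_1\le t<T$, (5), (18) and (19) give
$$\bar\psi_{t+1}\ge(1-C_4\gamma_t)\bar\psi_t+\gamma_tb_t\alpha\eta_n(\bar u_t-\ell/16),\qquad \bar u_{t+1}\ge\bar u_t-\gamma_t\bar\psi_t.$$
Any product of the factors $1-C_4\gamma_t$ over a subinterval of $[t_1,T)$ is at least $\chi=e^{-4C_4}$. There are two cases.

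- Suppose that $\bar u_t\ge\ell/8$ throughout $[t_1,T)$. The first recursion then gives $\bar\psi_T\ge\chi\alpha\eta_n\ell/32$.
- Otherwise, the second recursion gives $\sum_{t=t_1}^{T-1}\gamma_t\bar\psi_t\ge\ell/8$. So $\bar\psi_t\ge\ell/16$ at some time in $[t_1,T)$. Running the first recursion from that time gives $\bar\psi_T\ge\chi\ell/16-\eta_n$. For large $T$ this is at least $\chi\ell/32$, because $\eta_n\le2^{-k^2}=o(\ell)$.

In both cases $\bar\psi_T\ge\chi\alpha\eta_n\ell/32$. The coordinate $x(T)$ is nonnegative on every sample path. By (18), for all large $T$,
$$\mathrm E\,x(T)\ \ge\ \frac{\chi\alpha\,\mathrm P(G)}{96}\;2^{-k(T)}\,\eta_{k(T)+k_0}.\tag{20}$$

**Step 4. The rate in $\Gamma_*$.** Let $\eta_k=2^{-k^2}$ and $k=k(T)$. Minimality in (10) gives $2p(k-1)^2-2(k-1)<\log_2T$. Hence
$$k+(k+k_0)^2\le(1+o(1))\frac{\log_2T}{2p}.$$
By (20), there is $t_*$ with $\mathrm E\,x(T)\ge T^{-1/(2p)-\delta/2}$ for all $T\ge t_*$. Since $x(T)$ is a coordinate of $\mu(T)-a^*$, the first assertion follows. The lower bound decreases in $T$, so it also holds for convex combinations. ∎

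**Remark 1.** The proof uses the dual update only through $0\le\lambda(t+1)\le[\lambda(t)+\gamma_tg(a(t))]_+$. It therefore also covers history-dependent regularization, caps on the multiplier, and resets of the multiplier to zero.

**Remark 2.** The probability of $G$ can be very small, so $t_*$ can be large. This comes from allowing arbitrary initial states and early parameters. If the run starts at time $t_0$ with $\mu\in A$ and $\lambda=0$, then $\mathrm P(G)\ge1/2$ for large $t_0$, and the constant in (20) is bounded below by an absolute constant.

### 4.1 Excluding smaller improvements

Theorem 1 leaves room for a gain smaller than every power of $t$, such as a logarithm. Other games in the family exclude this.

**Theorem 2.** *Let $\omega(t)\to\infty$. There is a game $\Gamma_\eta$ such that, for $c=1,2$, all admissible parameters with $\beta_t=\gamma_t$, and every initial state,*
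$$\limsup_{t\to\infty}\ \omega(t)\,t^{1/p}\,\mathrm E\|\mu(t)-a^*\|^2=\infty.$$

*Proof.* We make $\eta$ constant on each block $\{k,\dots,k+k_0\}$, where $k$ is a multiple of $k_0+1$. For such $k$, put $T_k=\lfloor4^{-k}\eta_k^{-2p}\rfloor$. Choose the block values successively. Each must be at most the previous value and at most $2^{-(k+k_0)^2}$. It must also be so small that $\omega(T_k)\ge16^k$ for both values of $p$.

By (10), $k(T_k)\le k$. The sequence $2^{-j}\eta_{j+k_0}$ decreases in $j$, and $\eta_{k+k_0}=\eta_k$. By (20), the error at time $T_k$ is therefore at least a fixed positive multiple of
$$4^{-k}\eta_k^2\ge8^{-k}(2T_k)^{-1/p}$$
for large $k$. Multiplying by $\omega(T_k)T_k^{1/p}$ gives a quantity that tends to infinity. ∎

### 4.2 Optimized convergence rate

The exponents in Theorem 1 match those stated for the last iterate in [12, Corollary 1]. Step 3 in the proof of [12, Theorem 1] estimates the difference of two consecutive dual errors by subtracting their $O(\cdot)$ bounds, a step we could not justify. We therefore prove an independent upper bound, for the time-averaged error
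$$\mathcal E(T)=\frac1T\sum_{t=1}^T\mathrm E\|\mu(t)-a^*\|^2.$$
The argument is a standard energy estimate. Its second part uses a growing ratio of dual to primal steps, an idea from accelerated primal-dual methods [2]. See [6] for strongly convex stochastic programs with gradient feedback.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $q>0$. For large $t$, take $\beta_t=t^{q-1}$, $0\le\varepsilon_t\le1/t$ and $\rho_t=\sigma_t\log t$. Then $\mathcal E(T)=O(T^{-q})$ in each of the following cases.*

1. *Common step $\gamma_t=\beta_t$:*
   - $c=1$, $q<1/4$, $\sigma_t=t^{-1/4}$;
   - $c=2$, $q<1/2$, $\sigma_t=t^{-1}$.
2. *Separate primal step $\gamma_t=(\log t)/t$:*
   - $c=1$, $q<1/3$, $\sigma_t=t^{-1/3}$;
   - $c=2$, $q<1$, $\sigma_t=t^{-1}$.

The proof is in Appendix C. The parameters in part 1 are admissible, so Theorems 1 and 3 determine the optimal exponents.

**Corollary 1.** *Consider the exponents $q$ for which some admissible parameters with $\beta_t=\gamma_t$ give $\mathcal E(T)=O(T^{-q})$ in every game satisfying Assumptions 1 and 2. Their supremum is $1/4$ under one-point feedback and $1/2$ under two-point feedback.*

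## 5 Conclusion

We showed that the exponents $1/4$ and $1/2$ of [12] cannot be raised by admissible tuning, by removing the regularization, or by averaging the iterates. A quadratic game with four action coordinates, one linear constraint and a Slater point already attains them. Separating the primal and dual step sizes improves both exponents for the time-averaged error.

Our example has a non-polyhedral local set and a boundary equilibrium, so it does not limit the rates in polyhedral or interior problems. We have not determined whether the exponent $1/3$ in Theorem 3 is optimal among power-law schedules with separate steps.

## A Proof of Lemma 1

1) The inequality with $k=0$ in (1) gives $|y|\le2\alpha x$. Hence $\|v\|^2\le(2+4\alpha^2)x^2\le\frac94x^2$. Since $\langle v,d\rangle\ge0$, we have $\|v-d\|^2\le4+\frac54<9$ on $Q$.

2) For $k\le n$ we have $\eta_k\ge\eta_n$. For $k>n$ we have $2^{k-n}\eta_n\ge\eta_n$. So $r_n$ satisfies every inequality in (1). The norm bound follows as in part 1.

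3) Near $d$ we have $0<z<x$, $|y|<\alpha z$ and $\|v\|<2$. Thus the origin is interior to $A^1$. Also $g(0)=-8$, so Slater's condition holds.

The pseudo-gradient is $M=(v+(-s,-1,1),\,-s-1)$. Its Jacobian with respect to $a$ is the identity plus a single off-diagonal entry equal to $1$. Hence $M$ is Lipschitz and $\frac12$-strongly monotone.

At $v=0$, $s=0$, $\lambda=1$ we have $g=0$ and $M+K^\top\lambda=(0,0,1,0)$. Assumption 2 then reduces to $z\ge0$ on $Q$. ∎

## B Proof of Lemma 2

For $0<u\le1/2$, let $v=\mathrm{Proj}_{\mathcal C}(0,u,-1)$. Its norm is less than $2$, so it is also the projection onto $Q$. The optimality conditions for projection onto a cone give
$$\|v\|^2=uy-z,\qquad \langle v,r_n\rangle\ge\eta_n(\alpha u-2^{-n}).$$
Choose $k$ with $2^{-k-1}<u\le2^{-k}$, and take $n=k+k_0$. The second relation gives
$$\|v\|\ge\tfrac14\alpha2^{-k}\eta_{k+k_0}=2^{-k^2(1+o(1))}.\tag{21}$$
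The first relation then gives $y>0$ and $z\le2^{-k}y$. By (1), $y\le\alpha y+\alpha\eta_k\|v\|$, so $y\le\eta_k\|v\|$. Since $\|v\|^2\le y$, we obtain $\|v\|\le\eta_k$ and $y\le\eta_k^2$.

Put $s=0$, $\lambda=1-u$ and $\varepsilon(u)=y/(1-u)$. This point solves the regularized variational inequality with parameter $\varepsilon(u)$:

- the condition for player 1 is $v=\mathrm{Proj}_Q(0,u,-1)$;
- player 2 has derivative $-u<0$ at the upper endpoint of $A^2$;
- the dual component $-g+\varepsilon(u)\lambda$ is zero.

We have $0<\varepsilon(u)\le2^{1-2k^2}$. By (21), $\|v\|^2\ge\varepsilon(u)^{1+\delta}$ for all $u$ in some interval $(0,u_0]$. The function $\varepsilon(u)$ is continuous and tends to zero with $u$. Its values on $(0,u_0]$ therefore include all sufficiently small positive numbers. ∎

## C Proof of Theorem 3

Here constants may depend on the game, and $t$ is large. Let $\mathrm E_t$ denote expectation given the samples before round $t$. Put $e=\mu(t)-a^*$ and $w=\lambda(t)-\lambda^*$.

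The function $U^i(\mathrm{Proj}_A(\cdot),\lambda)$ is bounded and Lipschitz, with both constants at most $C(1+\|w\|)$. Hence
$$\gamma^2\,\mathrm E_t\|m\|^2\le C\gamma\theta(1+\|w\|^2).$$
By Gaussian integration by parts, $\mathrm E_tm^i$ is the mean, at $\xi$, of the gradient of this function in the $i$th block. For $\xi\in\operatorname{int}A$, that gradient is the $i$th block of $M(\xi)+K^\top\lambda$. The event $\xi\notin\operatorname{int}A$ requires $\|\zeta\|\ge(\log t)/C$, so it has probability $O(t^{-2})=O(\rho)$. Also $\mathrm E_t\|a-\mu\|^2\le\mathrm E_t\|\xi-\mu\|^2\le C\rho^2$. It follows that
$$\|\mathrm E_tm-M(\mu)-K^\top\lambda\|\le C\rho(1+\|w\|).$$

Nonexpansiveness of the projection, strong monotonicity, Assumption 2 and compactness of $A$ now give
$$\mathrm E_t\|e^+\|^2\le(1-2\nu\gamma)\|e\|^2-2\gamma\langle w,Ke\rangle+C\gamma(\rho+\theta)(1+\|w\|^2).$$
Since $\lambda^*=[\lambda^*+\beta g(a^*)]_+$, we have $\|w^+\|\le\|w+\beta(K(a-a^*)-\varepsilon\lambda)\|$. Hence
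$$\mathrm E_t\|w^+\|^2\le\|w\|^2+2\beta\langle w,Ke\rangle+C\beta^2\|e\|^2+C\beta(\rho+\varepsilon)(1+\|w\|^2).$$

Define
$$V_t=\frac{\beta_{t-1}}{\gamma_{t-1}}\,\mathrm E\|e(t)\|^2+\mathrm E\|w(t)\|^2.$$
It is finite because $g$ is bounded on $A$. In all four cases, $\beta_t\to0$ and $\beta_t/\gamma_t-\beta_{t-1}/\gamma_{t-1}=o(\beta_t)$. Multiply the primal inequality by $\beta_t/\gamma_t$ and add the dual one. The cross terms cancel, and for large $t$,
$$V_{t+1}\le(1+\phi_t)V_t+\phi_t-\nu\beta_t\,\mathrm E\|e(t)\|^2,\qquad \phi_t=C\beta_t(\rho_t+\theta_t+\varepsilon_t).$$

In each case $\rho_t+\theta_t+\varepsilon_t=O(t^{-q'})$ for some $q'>q$, so $\sum_t\phi_t<\infty$. Thus $V_t$ is bounded and $\sum_tt^{q-1}\mathrm E\|e(t)\|^2<\infty$. Finally, since $q<1$,
$$\mathcal E(T)\le T^{-q}\sum_{t=1}^Tt^{q-1}\,\mathrm E\|e(t)\|^2=O(T^{-q}).\qquad∎$$
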